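\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\{#1\mid #2\}}
\newcommand{\prox}{\operatorname{P}}
\newcommand{\sm}{\smallsetminus}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the automatic continuity of subgradient projectors\\
and the Yamagishi--Yamada operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Wang, Wang and Xu proved that a continuous convex function on a Hilbert space is Fr\'echet differentiable at an infeasible point exactly when it is G\^ateaux differentiable there and its subgradient projector is strong-to-weak continuous there.

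We show that on open sets the G\^ateaux assumption can be dropped, and that strong-to-weak continuity can at the same time be weakened to a scalar condition along rays. In particular, every strong-to-weak continuous subgradient projector is continuous. At a single point, the G\^ateaux assumption can be dropped only in finite dimensions. We also determine, in every Hilbert space, when the Yamagishi--Yamada operator is a subgradient projector.
\end{abstract}

\noindent\textbf{Keywords:} Baire category, convex function, Fr\'echet differentiability, radial continuity, subgradient projector, Yamagishi--Yamada operator.

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\boxed{\text{$X\neq\{0\}$ is a real Hilbert space,}}
\end{equation}
that
\begin{equation}
\boxed{\text{$f\colon X\to\RR$ is a continuous convex function with $C=\menge{x\in X}{f(x)\le0}$ nonempty,}}
\end{equation}
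and that $s\colon X\to X$ is an arbitrary selection of $\partial f$. No subgradient vanishes outside $C$, so we can form the \emph{subgradient projector}
\begin{equation}
\boxed{Gx=x-\frac{f(x)}{\|s(x)\|^2}\,s(x)\quad\text{if $x\notin C$},\qquad Gx=x\quad\text{if $x\in C$.}}
\end{equation}
We write $G_f$ if the function has to be specified.

This operator is the basic step of Polyak's method \cite{Polyak}. It was studied in its own right by Pauwels \cite{Pauwels} and by Bauschke, Wang, Wang and Xu \cite{BWWX,BWWX2}. By \cite[Theorem~5.6]{BWWX}, for $\bar x\notin C$,
\begin{equation}\label{e:old}
\begin{aligned}
&\text{$f$ is Fr\'echet differentiable at $\bar x$}\ \Leftrightarrow\ \text{$G$ is continuous at $\bar x$}\\
&\Leftrightarrow\ \text{$f$ is G\^ateaux differentiable at $\bar x$ and $G$ is strong-to-weak continuous at $\bar x$.}
\end{aligned}
\end{equation}
The first equivalence is also in \cite[Section~3.1]{Pauwels}. In \cite[Section~6]{BWWX} it is shown that G\^ateaux differentiability of $f$ does not characterize strong-to-weak continuity of $G$. To our knowledge, no characterization has been given since.

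We work with a much weaker property. Call $G$ \emph{radially continuous} at $x$ if
\begin{equation}\label{e:radial}
\boxed{(\forall h\in X)\quad\lim_{t\downarrow0}\scal{G(x+th)-Gx}{h}=0.}
\end{equation}
This involves one real function per ray and no uniformity in $h$. For monotone operators, the passage from weak continuity along lines to strong-to-weak continuity is classical \cite{Kato}. However, $G$ need not be monotone \cite[Example~9.5]{BWWX}, and for monotone operators one cannot go on to norm continuity.

\emph{Our main result (Theorem~\ref{t:main}) states that $G$ is radially continuous on an open set $U$ if and only if $f$ is Fr\'echet differentiable on $U\sm C$. We also sharpen \eqref{e:old} at a single point. Finally, we replace the sufficient condition on the real line in \cite[Theorem~11.1]{BWWX}, under which the Yamagishi--Yamada operator is a subgradient projector, by a necessary and sufficient condition in every Hilbert space.}

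Section~\ref{s:prelim} contains the tools, including a \v{S}mulyan-type criterion along rays. Section~\ref{s:point} treats a single point and shows that the G\^ateaux assumption is needed there. The main result is proved in Section~\ref{s:open}, and Section~\ref{s:YY} concerns the Yamagishi--Yamada operator.

For standard convex analysis we refer to \cite{BC}. We denote by $\prox_f=(\operatorname{Id}+\partial f)^{-1}$ the proximal mapping, and by $P_K$ and $d_K$ the projector and distance function of a closed convex set $K$. The \emph{slope} of $f$ is $m(x)=\min\menge{\|u\|}{u\in\partial f(x)}$.

\section{Preliminary results}\label{s:prelim}

\begin{fact}\label{f:BWWX}
\textup{(See \cite[Proposition~5.3 and Theorem~5.6]{BWWX}.)}
The operator $G$ is continuous at $x$ if and only if $x\in C$ or $f$ is Fr\'echet differentiable at $x$.
\end{fact}

The rest of this section does not use $C\ne\varnothing$.

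\begin{fact}\label{f:basic}
For $x$ and $h$ in $X$, we have:
\begin{enumerate}
\item\label{b1} $\partial f$ is locally bounded, its values are nonempty, closed and convex, and its graph is sequentially strong$\times$weak closed. Hence $m$ is lower semicontinuous.
\item\label{b2} $\lim_{t\downarrow0}\scal{s(x+th)}{h}=f'(x;h)=\max\scal{\partial f(x)}{h}$.
\item\label{b3} $f$ is G\^ateaux differentiable at $x$ if and only if $\partial f(x)$ is a singleton, and then $s$ is strong-to-weak continuous at $x$.
\item\label{b4} The curve $p\colon\tau\mapsto\prox_{\tau f}x$, with $p(0)=x$, is $m(x)$-Lipschitz on $[0,+\infty[$.
\end{enumerate}
\end{fact}
\begin{proof}
Items \ref{b1}, \ref{b3} and the second equality in \ref{b2} are standard \cite[Chapters~16 and~17]{BC}. The first equality in \ref{b2} follows from
$f'(x;h)\le\scal{s(x+th)}{h}\le(f(x+2th)-f(x+th))/t$.

\ref{b4}: Write $p(\tau)=x-\tau u_\tau$ with $u_\tau\in\partial f(p(\tau))$ and $\|u_0\|=m(x)$. For $\tau>0$, monotonicity gives $\scal{u_0-u_\tau}{u_\tau}\ge0$, so $\|u_\tau\|\le m(x)$. The vector $d=p(\sigma)-p(\tau)=\tau(u_\tau-u_\sigma)+(\tau-\sigma)u_\sigma$ satisfies $\scal{u_\tau-u_\sigma}{d}\le0$. Hence $\|d\|^2\le|\tau-\sigma|\,m(x)\|d\|$.
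\end{proof}

\begin{lemma}\label{l:baire}
Let $x\in X$, let $\kappa>0$, and suppose that $\limsup_{t\downarrow0}\|s(x+th)\|<\kappa$ for all $h$ in a nonempty open set $W$. Then there are an open ball $B$ and $\delta>0$ such that, for every $t\in\left]0,\delta\right]$, $f$ is $\kappa$-Lipschitz on $x+tB$ and $\|s\|\le\kappa$ on $x+tB$.
\end{lemma}
\begin{proof}
The sets $F_n=\menge{h\in X}{m(x+th)\le\kappa\text{ for all }t\in\left]0,1/n\right]}$ are closed by Fact~\ref{f:basic}\ref{b1}, and they cover $W$. By Baire's theorem, some $F_n$ contains an open ball $B$. Let $0<t\le\delta=1/n$. For $a$ and $b$ in $x+tB$, the subgradient inequality gives $f(a)-f(b)\le m(a)\|a-b\|\le\kappa\|a-b\|$. Thus $f$ is $\kappa$-Lipschitz on this open set, and so all its subgradients there have norm at most $\kappa$.
\end{proof}

\v{S}mulyan's criterion derives Fr\'echet differentiability at $x$ from the continuity of $s$ at $x$. Lemma~\ref{l:baire} allows us to look at one ray at a time.

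\begin{proposition}\label{p:rays}
Suppose that $f$ is G\^ateaux differentiable at $x$ and that $\limsup_{t\downarrow0}\|s(x+th)\|\le\|s(x)\|$ for all $h$ in a nonempty open set $W$. Then $f$ is Fr\'echet differentiable at $x$.
\end{proposition}
\begin{proof}
For $h\in W$, Fact~\ref{f:basic}\ref{b3} and the Kadec--Klee property give $s(x+th)\to s(x)$ in norm. The function $g=f(x+\cdot)-f(x)-\scal{s(x)}{\cdot}$ is convex and nonnegative, and $g(th)=o(t)$ for every $h\in X$.

Let $\varepsilon>0$. Apply Lemma~\ref{l:baire} at $0$ to $g$ and the selection $s(x+\cdot)-s(x)$. We obtain $h\in X$ and $r>0$ such that, for all small $t>0$, $g$ is $\varepsilon$-Lipschitz on the closed ball with centre $th$ and radius $tr$. Fix such a $t$ with $g(th)+g(-th)\le\varepsilon tr$. If $\|w\|=r$, then
\[
g(\tfrac12tw)\le\tfrac12g(th+tw)+\tfrac12g(-th)\le\tfrac12\big(g(th)+\varepsilon tr+g(-th)\big)\le\varepsilon tr.
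\]
Hence $0\le g\le2\varepsilon\|\cdot\|$ on the sphere with centre $0$ and radius $tr/2$. Since $g$ is convex and $g(0)=0$, the same holds inside this sphere.
\end{proof}

\begin{remark}[continuity of the slope]
Boulmezaoud, Daniilidis and L\^e \cite[Proposition~3.1]{BDL} show that $f$ is of class $C^1$ if $m$ is continuous. In our setting, upper semicontinuity of $m$ at $x$ along each ray already gives Fr\'echet differentiability at $x$. Indeed, their inequality $m(x+tu)\ge\|u\|$, valid for $u\in\partial f(x)$ and $t>0$, shows that $\partial f(x)$ consists of its element of minimal norm. Proposition~\ref{p:rays} then applies to the selection of minimal norm.
\end{remark}

\section{Radial continuity of $G$ at a point}\label{s:point}

We first record what \eqref{e:radial} says about subgradients.

\begin{lemma}\label{l:segment}
Suppose that $G$ is radially continuous at $x\in X\sm C$. Set $\alpha=m(x)>0$, $\beta=\|s(x)\|$ and $e=s(x)/\beta$. Then $\partial f(x)=[\alpha,\beta]e$ and
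\begin{equation}\label{e:limits}
\lim_{t\downarrow0}\|s(x+th)\|^2=
\begin{cases}\beta^2,&\text{if $\scal{e}{h}>0$;}\\ \alpha\beta,&\text{if $\scal{e}{h}<0$.}\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Since $f(x+th)\to f(x)>0$, condition \eqref{e:radial} means that
\begin{equation}\label{e:ratio}
(\forall h\in X)\quad\lim_{t\downarrow0}\frac{\scal{s(x+th)}{h}}{\|s(x+th)\|^2}=\frac{\scal{e}{h}}{\beta}.
\end{equation}
By Fact~\ref{f:basic}, the denominator on the left stays bounded and the numerator tends to $f'(x;h)$. Thus $f'(x;h)=0$ whenever $h\perp e$, and so $\partial f(x)\subseteq\RR e$. Because $\partial f(x)$ contains $\beta e$ but not $0$, it equals $[\alpha,\gamma]e$ for some $\gamma\ge\beta$.

If $\scal eh\ne0$, then \eqref{e:ratio} gives $\|s(x+th)\|^2\to\beta f'(x;h)/\scal eh$. This limit is $\beta\gamma$ if $\scal eh>0$ and $\alpha\beta$ if $\scal eh<0$. Finally, $\gamma^2=\lim_{t\downarrow0}\scal{s(x+te)}{e}^2\le\beta\gamma$, whence $\gamma=\beta$.
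\end{proof}

\begin{theorem}\label{t:point}
For $\bar x\in X\sm C$, these statements are equivalent:
\begin{enumerate}
\item\label{p1} $f$ is Fr\'echet differentiable at $\bar x$.
\item\label{p2} For every $h\in X$, $\|G(\bar x+th)-G\bar x\|\to0$ as $t\downarrow0$.
\item\label{p3} $f$ is G\^ateaux differentiable at $\bar x$ and $G$ is radially continuous at $\bar x$.
\end{enumerate}
If $X$ is finite-dimensional, then G\^ateaux differentiability may be omitted from \ref{p3}.
\end{theorem}
\begin{proof}
``\ref{p1}$\Rightarrow$\ref{p2}'': Use Fact~\ref{f:BWWX}.

In the remaining parts $G$ is radially continuous at $\bar x$, and we take $\alpha,\beta,e$ from Lemma~\ref{l:segment}.

``\ref{p2}$\Rightarrow$\ref{p3}'': Outside $C$ we have $\|s(x)\|=f(x)/\|x-Gx\|$, so $\|s(\bar x-te)\|\to\beta$. By \eqref{e:limits}, $\alpha=\beta$. Hence $\partial f(\bar x)$ is a singleton.

``\ref{p3}$\Rightarrow$\ref{p1}'': By \eqref{e:limits}, Proposition~\ref{p:rays} applies with $W=\menge{h}{\scal eh>0}$.

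If $X$ is finite-dimensional, then $s(\bar x-te)$ has a norm cluster point $u\in\partial f(\bar x)$ as $t\downarrow0$. Fact~\ref{f:basic}\ref{b2} gives $\scal ue=\alpha$, so $u=\alpha e$. Now \eqref{e:limits} yields $\alpha^2=\alpha\beta$, and $\partial f(\bar x)$ is again a singleton.
\end{proof}

The last assertion fails in every infinite-dimensional space, even if $G$ is strong-to-weak continuous at $\bar x$.

\begin{example}[the G\^ateaux assumption in \eqref{e:old} is needed]\label{ex:point}
Let $(e_n)_{n\ge0}$ be an orthonormal sequence in $X$. Write $\xi_n=\scal{e_n}{x}$ and $a_n=2^{-n}$, and set
\[
\ell_0(x)=2\xi_0,\qquad \ell_n(x)=(1-a_n)\xi_0+|\xi_n|-a_n^2\quad(n\ge1),\qquad f=1+\sup_{n\ge0}\ell_n.
\]
Then $0\notin C\neq\varnothing$ and $f$ is not G\^ateaux differentiable at $0$. Yet, for a suitable selection $s$, $G$ is strong-to-weak continuous at $0$.
\end{example}
\begin{proof}
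Each $\ell_n$ is convex and $2$-Lipschitz, and $f(0)=1$. Hence $f$ is convex and continuous. Moreover, $f(-2e_0)\le0$. Since $\ell_n(x)\to\xi_0$, we have $f(x)\ge1+\max\{\xi_0,2\xi_0\}$. Thus both $e_0$ and $2e_0$ lie in $\partial f(0)$.

If $\xi_0\ge0$, then $\ell_0(x)\ge\xi_0$. If $\xi_0<0$, then $\ell_n(x)\ge\xi_0+a_n(|\xi_0|-a_n)>\xi_0$ for large $n$. In both cases the convergent sequence $(\ell_n(x))_n$ has a term at least as large as its limit, so it attains its supremum. Let $n(x)$ be the least maximizing index. Put $s(x)=2e_0$ if $n(x)=0$. If $n(x)=n\ge1$, put $s(x)=(1-a_n)e_0\pm e_n$, with the sign chosen so that $\pm\xi_n=|\xi_n|$. Then $s(x)\in\partial\ell_{n(x)}(x)\subseteq\partial f(x)$, and $G0=-e_0/2$.

Let $x_k\to0$. If $n(x_k)=0$, then $s(x_k)/\|s(x_k)\|^2=e_0/2$. Suppose that there are infinitely many other indices $k$. Along these, $n_k=n(x_k)\to+\infty$, because for each fixed $n\geq1$ we have $\ell_n<\ell_0$ near $0$. Consequently,
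\[
\frac{s(x_k)}{\|s(x_k)\|^2}=\frac{(1-a_{n_k})e_0\pm e_{n_k}}{(1-a_{n_k})^2+1}\rightharpoonup\frac{e_0}{2}.
\]
Therefore $Gx_k\rightharpoonup G0$.
\end{proof}

\section{Radial continuity of $G$ on an open set}\label{s:open}

We now show that a point as in Example~\ref{ex:point} can occur only if radial continuity fails along whole curves nearby.

\begin{proposition}\label{p:curve}
Suppose that $G$ is radially continuous at $\bar x\in X\sm C$ and that $f$ is not Fr\'echet differentiable at $\bar x$. Then every neighbourhood $U$ of $\bar x$ contains a nonconstant Lipschitz curve at no point of which $G$ is radially continuous.
\end{proposition}
\begin{proof}
Write $\partial f(\bar x)=[\alpha,\beta]e$ as in Lemma~\ref{l:segment}. By Theorem~\ref{t:point}, $0<\alpha<\beta$. Fix $\kappa$ with
\[
\alpha<\kappa<\sqrt{\alpha\beta}.
\]

\emph{Step 1: There are an open ball $V\subseteq U\sm C$ and a point $y\in V$ such that}
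\begin{equation}\label{e:dense}
m(y)<\kappa\quad\text{and}\quad\text{$\menge{x\in V}{\|s(x)\|>\kappa}$ is dense in $V$.}
\end{equation}
By \eqref{e:limits}, the open halfspace $W=\menge{h}{\scal eh<0}$ is the union of the sets
\[
A_n=\menge{h\in W}{\|s(\bar x+th)\|>\kappa\text{ for all }t\in\left]0,1/n\right]}.
\]
By Baire's theorem, the closure of some $A_n$ contains an open ball $B\subseteq W$, say with centre $h$ and radius $r$. For $0<t\le1/n$, the ball $V_t=\bar x+tB$ then has the density property in \eqref{e:dense}.

Set $g=f-f(\bar x)-\alpha\scal{e}{\cdot-\bar x}\ge0$ and $z_t=\bar x+th$. Since $f'(\bar x;h)=\alpha\scal eh$, we have $g(z_t)/t\to0$. As in the Br{\o}ndsted--Rockafellar theorem \cite{BR}, this produces a small subgradient nearby. Namely, let $y_t=\prox_{tg}z_t$ and $v_t=(z_t-y_t)/t\in\partial g(y_t)$. The minimizing property of $y_t$ gives $g(y_t)+\tfrac t2\|v_t\|^2\le g(z_t)$, so $v_t\to0$. Choose $t\in\left]0,1/n\right]$ so small that $V_t\subseteq U\sm C$ and $\|v_t\|<\min\{r,\kappa-\alpha\}$. Then $y_t=\bar x+t(h-v_t)\in V_t$ and $m(y_t)\le\|\alpha e+v_t\|<\kappa$. Take $V=V_t$ and $y=y_t$.

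\emph{Step 2: If $\tau>0$ and $p=\prox_{\tau f}y$ lies in $V$, then $G$ is not radially continuous at $p$.}
Assume that it is. Since $(y-p)/\tau\in\partial f(p)$ and $p\notin C$, Lemma~\ref{l:segment} shows that $y-p$ is a strictly positive multiple of $s(p)$. Let $u\in\partial f(y)$ have norm $m(y)$. By monotonicity,
\[
\|s(p)\|\,\|y-p\|=\scal{s(p)}{y-p}\le\scal{u}{y-p}\le m(y)\|y-p\|.
\]
Hence $\|s(p)\|<\kappa$. By \eqref{e:limits} at $p$, we have $\lim_{\sigma\downarrow0}\|s(p+\sigma k)\|=\|s(p)\|<\kappa$ whenever $\scal{s(p)}{k}>0$. Lemma~\ref{l:baire} now provides an open ball $B'$ such that $\|s\|\le\kappa$ on $p+\sigma B'$ for all small $\sigma>0$. For small $\sigma$, this nonempty open set lies in $V$, which contradicts \eqref{e:dense}.

\emph{Step 3: The curve.} By Fact~\ref{f:basic}\ref{b4}, $p(\tau)=\prox_{\tau f}y$ is Lipschitz in $\tau$ and lies in $V$ for $\tau\in[0,\tau_0]$, for some $\tau_0>0$. Since $0\notin\partial f(y)$, we have $p(\tau_0)\neq y=p(0)$. Thus $p$ is nonconstant on $[\tau_1,\tau_0]$ for small $\tau_1>0$, and Step~2 applies to every point of this curve.
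\end{proof}

\begin{theorem}[automatic continuity]\label{t:main}
For every open subset $U$ of $X$, these statements are equivalent:
\begin{enumerate}
\item\label{m1} $f$ is Fr\'echet differentiable on $U\sm C$.
\item\label{m2} $G$ is strong-to-strong continuous on $U$.
\item\label{m3} $G$ is strong-to-weak continuous on $U$.
\item\label{m4} $G$ is radially continuous at every point of $U$.
\end{enumerate}
In particular, none of these properties depends on the selection $s$.
\end{theorem}
\begin{proof}
``\ref{m1}$\Rightarrow$\ref{m2}'' follows from Fact~\ref{f:BWWX}, and ``\ref{m2}$\Rightarrow$\ref{m3}$\Rightarrow$\ref{m4}'' from the definitions.

``\ref{m4}$\Rightarrow$\ref{m1}'': If $f$ were not Fr\'echet differentiable at some point of $U\sm C$, then Proposition~\ref{p:curve} would give points of $U$ at which $G$ is not radially continuous.
\end{proof}

\begin{corollary}[exceptional sets]
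Let $U$ be open and let $E\subseteq U$ contain no nonconstant Lipschitz curve; for instance, $E$ may be countable or totally disconnected. If $G$ is radially continuous at every point of $U\sm E$, then $G$ is continuous at every point of $U\sm E$.
\end{corollary}
\begin{proof}
By Proposition~\ref{p:curve}, $f$ is Fr\'echet differentiable at every point of $U\sm(E\cup C)$. Now use Fact~\ref{f:BWWX}.
\end{proof}

\section{The Yamagishi--Yamada operator as a subgradient projector}\label{s:YY}

From now on, $L>0$ and $\rho\ge0$ are given, and
\begin{equation}
\boxed{\text{$f$ has an $L$-Lipschitz gradient and $\inf f(X)\ge-\rho$.}}
\end{equation}
We set
\[
\mu=\sqrt{2L\rho},\qquad\psi(r)=\frac{\big((r-\mu)^+\big)^2}{2L},\qquad D=\menge{x\in X}{\|\nabla f(x)\|\le\mu}.
\]
The descent lemma gives $-\rho\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$. Hence
\begin{equation}\label{e:descent}
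2Lf\ge\|\nabla f\|^2-\mu^2\quad\text{and}\quad C\subseteq D.
\end{equation}
In this notation, the operator of Yamagishi and Yamada \cite{YY} is
\begin{equation}
\boxed{Zx=x-\frac{f(x)+\psi(\|\nabla f(x)\|)}{\|\nabla f(x)\|^2}\,\nabla f(x)\quad\text{if $x\notin C$},\qquad Zx=x\quad\text{if $x\in C$.}}
\end{equation}
We say that $Z$ \emph{is a subgradient projector} if $Z=G_y$ for some continuous convex $y\colon X\to\RR$ and some selection of $\partial y$. By \cite[Theorem~11.1]{BWWX}, this is the case if $X=\RR$, $f$ is twice differentiable, and the boundary of $D$ misses $C$.

Write $K_t=\menge{x}{f(x)\le t}$ and $S_t=\menge{x}{f(x)=t}$. For $t>0$, Slater's condition holds, and so
\begin{equation}\label{e:slater}
x\notin K_t\text{ and }p=P_{K_t}x\quad\Rightarrow\quad p\in S_t\text{ and }x-p\in\left]0,+\infty\right[\nabla f(p).
\end{equation}
Call $f$ a \emph{ridge function} if $f=\phi(\scal u\cdot)$ for some unit vector $u$ and some $\phi\colon\RR\to\RR$.

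The first lemma rests on the logarithmic form of $G$ in \cite[Fact~2.1]{BWWX}. See \cite{BWWX2} for general criteria for a mapping to be a subgradient projector.

\begin{lemma}\label{l:log}
Let $y\colon X\to\RR$ be continuous and convex. Then $Z=G_y$ if and only if $\menge{x}{y(x)\le0}=C$, $y$ is G\^ateaux differentiable on $X\sm C$, and
\begin{equation}\label{e:log}
\frac{\nabla y}{y}=\frac{\nabla f}{f+\psi(\|\nabla f\|)}\quad\text{on $X\sm C$.}
\end{equation}
In this case, $y$ is Fr\'echet differentiable on $X\sm C$.
\end{lemma}
\begin{proof}
If $Z=G_y$, then comparing fixed points gives $\menge{x}{y(x)\le0}=C$. As $Z$ is continuous on $X\sm C$, Fact~\ref{f:BWWX} shows that $y$ is Fr\'echet differentiable there. Both implications now follow because the two sides of \eqref{e:log} at $x$ are the images of $x-G_yx$ and $x-Zx$ under the involution $v\mapsto v/\|v\|^2$.
\end{proof}

The next construction is taken from the proof of \cite[Theorem~11.1]{BWWX}. We check that it needs neither twice differentiability nor $\phi(0)>0$.

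\begin{lemma}\label{l:1d}
Let $\phi\colon[0,+\infty[\to[0,+\infty[$ be convex with a Lipschitz derivative. Suppose that $\phi'>0$ and $2L\phi\ge(\phi')^2-\mu^2$ on $]0,+\infty[$. Then there is a continuous, increasing and convex function $\eta$ on $[0,+\infty[$ with $\eta(0)=\phi(0)$ such that, on $]0,+\infty[$, $\eta>0$ and $\eta'/\eta=\phi'/(\phi+\psi\circ\phi')$.
\end{lemma}
\begin{proof}
On $]0,+\infty[$, the function $w=\phi+\psi\circ\phi'$ is strictly positive and locally Lipschitz. Set $\eta(r)=\exp\int_1^r\phi'/w$. Then $\eta'=\eta\phi'/w$ is strictly positive and locally Lipschitz. For $r\ge0$,
\begin{equation}\label{e:psi}
\psi(r)\le r\psi'(r)-\psi(r)=(r^2-\mu^2)^+/(2L).
\end{equation}
Wherever $\phi''$ exists, hence almost everywhere, we obtain
\[
\eta''=\frac{\eta}{w^2}\big((\phi')^2+\phi''w-\phi'w'\big)
=\frac{\eta\,\phi''}{w^2}\Big(\phi-\frac{((\phi')^2-\mu^2)^+}{2L}\Big)\ge0.
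\]
So $\eta$ is convex. If $\phi(0)>0$, then $\eta(0+)>0$, and we multiply $\eta$ by $\phi(0)/\eta(0+)$. If $\phi(0)=0$, we use $w\le2\phi$, which follows from \eqref{e:psi}, to get $\eta(r)\le\sqrt{\phi(r)/\phi(1)}\to0$ as $r\downarrow0$.
\end{proof}

In higher dimensions there is an obstruction.

\begin{lemma}\label{l:level}
Suppose that $Z=G_y$ and that $f$ is not a ridge function. Then $\psi(\|\nabla f\|)$ is constant on $S_t$ for every $t>0$.
\end{lemma}
\begin{proof}
Let $t>0$. As $f$ is not constant, it is unbounded above, so $S_t\ne\varnothing$. For $a\in S_t$, let $H_a=\menge{x}{\scal{\nabla f(a)}{x-a}>0}$. By convexity and \eqref{e:slater}, $X\sm K_t=\bigcup_{a\in S_t}H_a$.

The projector $P_{K_t}$ maps any segment in $H_a$ to a Lipschitz curve $\gamma$ in $S_t$. Almost everywhere, $\gamma$ is differentiable and $\scal{\nabla f(\gamma)}{\gamma'}=0$. By \eqref{e:log}, the Lipschitz function $y\circ\gamma$ then has derivative $0$ almost everywhere. Thus $y\circ P_{K_t}$ is constant on $H_a$, and its value is $y(a)$ because $a\in\overline{H_a}$. If $a,b\in S_t$ have linearly independent gradients, then $H_a\cap H_b\ne\varnothing$, and so $y(a)=y(b)$.

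Suppose that $\nabla f(S_t)\subseteq\RR u$ for a unit vector $u$. Then $K_t+\{u\}^\perp=K_t$. For $c\in K_t$, $x\in X$ and all $v\perp u$, we get $t\ge f(x)+\scal{\nabla f(x)}{c+v-x}$. This forces $\nabla f(x)\in\RR u$ for all $x$, so $f$ is a ridge function, contrary to our assumption. Therefore, if $a,b\in S_t$ have parallel gradients, then a third point of $S_t$ has a gradient independent of each of them. It follows that $y$ is constant on $S_t$.

We can thus write $\ln y=Q\circ f$ on $X\sm C$. Let $a\in S_t$. Inverting $\tau\mapsto f(a+\tau\nabla f(a))$ near $0$ gives a $C^1$ curve $\sigma$, defined near $t$, with
\begin{equation}\label{e:section}
\sigma(t)=a\quad\text{and}\quad f(\sigma(r))=r.
\end{equation}
Near $t$ we have $Q=\ln y\circ\sigma$. So \eqref{e:log} yields $Q'(t)=1/\big(t+\psi(\|\nabla f(a)\|)\big)$, and the left side does not depend on $a$.
\end{proof}

\begin{theorem}\label{t:YY}
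The operator $Z$ is a subgradient projector if and only if at least one of these conditions holds:
\begin{enumerate}
\item\label{y1} $D=X$, in which case $Z=G$.
\item\label{y2} $f$ is a ridge function.
\item\label{y3} $D=K_{t_0}$ for some $t_0\ge0$, and $f=\phi\circ d_D$ on $X\sm D$ for some function $\phi$.
\end{enumerate}
In particular, if $X=\RR$, then $Z$ is always a subgradient projector.
\end{theorem}
\begin{proof}
``$\Rightarrow$'': Suppose that \ref{y1} and \ref{y2} fail, and set $t_0=\sup f^+(D)$. If $0<t<t_0$, pick $x\in D\sm K_t$ and let $p=P_{K_t}x$. By \eqref{e:slater} and monotonicity, $\scal{\nabla f(x)-\nabla f(p)}{\nabla f(p)}\ge0$, so $\|\nabla f(p)\|\le\mu$. Lemma~\ref{l:level} then gives $S_t\subseteq D$. Since $C\subseteq D\ne X$, we conclude that $t_0<+\infty$. Moreover, $D$ is closed, $K_0=C$, and $K_{t_0}$ is the closure of $\menge{x}{f(x)<t_0}$ if $t_0>0$. Hence $D=K_{t_0}$.

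As $\psi$ is injective on $]\mu,+\infty[$, Lemma~\ref{l:level} also shows that $\|\nabla f\|=M\circ f$ on $X\sm D$ for some $M\colon\left]t_0,+\infty\right[\to\left]\mu,+\infty\right[$. By \eqref{e:section}, $M$ is continuous. We now follow the usual argument for transnormal functions (cf.\ \cite{Wang}) to show that
\begin{equation}\label{e:dist}
d_{K_t}(x)=\int_t^{f(x)}\frac{dr}{M(r)}\quad\text{whenever $t_0<t<f(x)$.}
\end{equation}
For fixed $t$, the right side defines a $C^1$ function $w$ on $X\sm D$ that vanishes on $S_t$ and has gradient $\nabla f/\|\nabla f\|$. The segment from $x$ to $P_{K_t}x$ lies in $X\sm D$, so $w(x)\le d_{K_t}(x)$. Conversely, let $\gamma$ solve $\gamma'=-\nabla f(\gamma)$ with $\gamma(0)=x$; it exists globally because $\nabla f$ is Lipschitz. While $f(\gamma)\ge t$, we have $(f\circ\gamma)'\le-\min_{[t,f(x)]}M^2<0$. So $\gamma$ reaches $S_t$ in finite time. Until then $\|\gamma'\|=-(w\circ\gamma)'$, so its length is $w(x)$. This proves \eqref{e:dist}.

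As $t\downarrow t_0$, we have $d_{K_t}(x)\le d_D(x)$, and the weak cluster points of $P_{K_t}x$ lie in $D$. Hence $d_{K_t}(x)\to d_D(x)$ and $d_D(x)=\int_{t_0}^{f(x)}1/M$. The right side is a strictly increasing function of $f(x)$, and \ref{y3} follows.

``$\Leftarrow$'': Under \ref{y1}, take $y=f$.

Under \ref{y2}, write $f=\phi(\scal u\cdot)$, and let $a\le b$ be the possibly infinite endpoints of the interval $\menge{r}{\phi(r)\le0}$. By \eqref{e:descent}, Lemma~\ref{l:1d} applies to $\phi(b+\cdot)$ if $b$ is finite and to $\phi(a-\cdot)$ if $a$ is finite. It gives functions $\eta_+$ and $\eta_-$ that vanish at $0$. Set
\[
y(x)=\eta_+\big((\scal ux-b)^+\big)+\eta_-\big((a-\scal ux)^+\big),
\]
omitting any term that belongs to an infinite endpoint. Then $y$ is continuous and convex, and it satisfies the conditions of Lemma~\ref{l:log}.

Finally, assume \ref{y3} with $D\ne X$. Pick $x_0\notin D$, and set $p=P_Dx_0$ and $u=(x_0-p)/\|x_0-p\|$. Then $\phi(r)=f(p+ru)>t_0$ for $r>0$, and we put $\phi(0)=f(p)=t_0$. Thus $\phi$ is convex, $\phi'$ is Lipschitz, and $\phi'>0$ on $]0,+\infty[$. On $X\sm D$ we have $\nabla f=\phi'(d_D)\nabla d_D$ and $\|\nabla d_D\|=1$. By \eqref{e:descent}, Lemma~\ref{l:1d} provides $\eta$, and the convex function $\eta\circ d_D$ satisfies \eqref{e:log} on $X\sm D$. If $t_0=0$, then $D=C$ and we take $y=\eta\circ d_D$.

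If $t_0>0$, define
\[
(y,F)=(f,\nabla f)\ \text{ on $D$},\qquad
(y,F)=\Big(\eta\circ d_D,\ \frac{(\eta\circ d_D)\,\nabla f}{f+\psi(\|\nabla f\|)}\Big)\ \text{ on $X\sm D$.}
\]
On the boundary of $D$ we have $f=\eta\circ d_D=t_0>0$ and $\psi(\|\nabla f\|)=0$. So $y$ and $F$ are continuous. Fix $x$ and $h$ in $X$. Since $D$ is convex, $\RR$ splits into at most three intervals, in the interior of each of which $\tau\mapsto y(x+\tau h)$ is convex with derivative $\scal{F(x+\tau h)}{h}$. By continuity, this formula for the derivative also holds at the junctions, and the derivative is increasing on $\RR$. Hence $y$ is convex with G\^ateaux gradient $F$, and Lemma~\ref{l:log} gives $Z=G_y$.
\end{proof}

\begin{example}[quadratic functions]
Let $A\ne0$ be a continuous, linear, self-adjoint and positive operator on $X$, let $\varepsilon\ge0$, and let $f(x)=\tfrac12\scal x{Ax}-\varepsilon$. For any $L\ge\|A\|$ and $\rho\ge\varepsilon$, the operator $Z$ is a subgradient projector if and only if $A=\lambda P$ for some $\lambda>0$ and some orthogonal projector $P$. In particular, $Z$ is never a subgradient projector for $f(x_1,x_2)=x_1^2+2x_2^2-1$ on $\RR^2$.
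\end{example}
\begin{proof}
If $A=\lambda P$, then $D=\menge{x}{\|Px\|\le\mu/\lambda}=K_{t_0}$ with $t_0=L\rho/\lambda-\varepsilon\ge0$. Outside $D$ we have $d_D(x)=\|Px\|-\mu/\lambda$, so Theorem~\ref{t:YY}\ref{y3} holds.

Conversely, let $Z$ be a subgradient projector. If $f$ is a ridge function, then $A$ has rank one and hence the required form. Otherwise, choose $t>0$ with $S_t\not\subseteq D$. By Lemma~\ref{l:level}, $\|Ax\|$ is constant on $S_t$. By homogeneity, and because $\scal x{Ax}=0$ implies $Ax=0$, there is $\lambda>0$ with $\|Ax\|^2=\lambda\scal x{Ax}$ for all $x$. Therefore $A^2=\lambda A$, and $A/\lambda$ is an orthogonal projector.
\end{proof}

\end{document}
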